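# Line searches versus the Order Oracle: the admissible noise level of convex minimization in $d$ dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that learn about a function only through noisy comparisons are often built from line searches. We determine how much noise tolerance this design loses. Let $f$ be a convex Lipschitz function on a known convex body in $\mathbb R^d$, and let $\varepsilon$ be the desired accuracy. If every line search has an adversarial error of at most $\Delta$ in function value, a randomized method reaches accuracy $\varepsilon$ with $\tilde O(d^2)$ line searches, for $\Delta$ up to $\varepsilon/\tilde O(d^2)$. If comparisons with adversarial noise $\Delta$ are used directly, another randomized method reaches it with $\tilde O(d^3)$ comparisons, for $\Delta$ up to $\varepsilon/\tilde O(d)$. At sufficiently high accuracy, both noise levels are optimal up to logarithmic factors among methods with polynomially many queries. On a ball, the number of line searches is also optimal up to such factors. In this regime, comparisons tolerate as much noise as function values, while line searches used as a black box lose a factor of $d$. Neither smoothness nor strong convexity is assumed.

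## 1 Introduction

A person who tastes two drinks can usually say which is better, but cannot give a number, and may be wrong when the drinks are nearly equally good. The Order Oracle models this: it compares two values of a function and may err when they differ by at most $\Delta$. The basic question is how large $\Delta$ can be if the minimum is to be found efficiently with accuracy $\varepsilon$.

Chervonenkis et al. (2024) [1] showed that the golden ratio method turns this oracle into a line search whose error exceeds $\Delta$ by only a logarithmic factor. They used it in Nesterov's dichotomy on a square and reached accuracy of order $\sqrt\Delta$, up to logarithms, for smooth strongly convex functions of two variables. The coordinate method of Lobanov et al. (2024) [2] works in any dimension. Its error bound is proportional to $\Delta$ times the dimension times a condition number. The methods of Jamieson et al. [3], Stich et al. [4], and Richtárik and Mahran [5] are also built on line searches. With exact or very precise answers, $\tilde O(d^2)$ function values suffice for a general convex function [6, 7], and $\tilde O(d^2)$ comparisons suffice for a smooth one [8].

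For noisy *values* the admissible noise is known. Belloni et al. (2015) [9] tolerate $\Delta$ of order $\varepsilon/d$. Risteski and Li (2016) [10] showed that, at high accuracy, polynomially many queries cannot tolerate essentially more. Obozov et al. [11] reach the same level, up to logarithms, with additional stochastic noise. These algorithms need numerical answers, whereas the answers of the Order Oracle need not even be transitive.

We find the admissible noise level at high accuracy, up to logarithms, for both comparisons and line searches. It is $\varepsilon/d$ for comparisons and $\varepsilon/d^2$ for line searches. To our knowledge, neither threshold was known. Our line search method is a cutting method, like the method on a square, and it works in every dimension with a nearly optimal number of searches.

## 2 Definitions and designations

Let $d\ge2$. The norm $|\cdot|$ is Euclidean, and $B(x,r)$ is a closed ball. The set $D\subset\mathbb R^d$ is known, compact and convex, with $B(0,r)\subset D\subset B(0,R)$. The unknown function $f:D\to\mathbb R$ is convex and $M$-Lipschitz, with minimum $f^*=f(x^*)$. We put $f=+\infty$ outside $D$. Given $0<\varepsilon\le MR$, we seek an *$\varepsilon$-solution*: a point with $f(x)\le f^*+\varepsilon$.

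We consider two oracles with noise level $\Delta$.

1. The *Order Oracle* receives $x,y\in D$ and returns $\psi(x,y)\in\{-1,1\}$. The answer equals $\operatorname{sign}(f(x)-f(y))$ whenever $|f(x)-f(y)|>\Delta$.
2. The *line search oracle* receives a segment $I\subset D$ and returns $x\in I$ with $f(x)\le\min_If+\Delta$.

Within these rules, the answers are chosen by an adversary who may know everything that has happened so far.

The letters $c,C$ denote positive absolute constants. We write
$$\ell=\ln\frac{16\,dMR^2}{r\varepsilon},\qquad h=\ln(d\ell),$$
and $\tilde O$ hides powers of $\ell$. A point is *good* if $f(x)\le f^*+\varepsilon/2$. Both of our methods use the next two facts.

*Target ball.* The function $f$ is at most $f^*+\varepsilon/4$ on $x^*+\frac{\varepsilon}{8MR}(D-x^*)$. Hence there is a ball $S$ of radius $r_0=r\varepsilon/(16MR)$ such that
$$f(u)\le f^*+\varepsilon/4\quad\text{and}\quad B(u,r_0)\subset D\qquad\text{for all }u\in S.\tag{1}$$

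*Selection.* One query to either oracle turns two points into a single point whose value exceeds the smaller of their values by at most $\Delta$. A balanced knockout tournament on $k$ points therefore takes $k-1$ queries and loses at most $\Delta\lceil\log_2k\rceil$. We always enter the origin in the tournament, so that it is nonempty.

## 3 Main algorithms

Section 4 gives the method for line searches, Section 5 the lower bounds, and Section 6 the method for direct comparisons. The table summarizes the results for success probability $0.9$. Its last column assumes $d\ge3$, $N\ge2$ and $\Delta\le\varepsilon\le Mr/(3\sqrt d)$.

| Oracle | Noise tolerated | Queries used | Necessary for any method with $N$ queries |
|---|---|---|---|
| Line search | $c\varepsilon/(d^2\ell h)$ | $O(d^2\ell^2h^2)$ | $\Delta\le C\varepsilon(\ln N)^2/d^2$ |
| Order Oracle | $c\varepsilon/(dh)$ | $O(d^3\ell^4h^5)$ | $\Delta\le C\varepsilon(\ln N)/d$ |

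The number of line searches is nearly optimal because of a known bound [5, Corollary 3.5], which is derived from [12]. Consider convex functions on $\mathbb R^d$ with $L_1$-Lipschitz gradient and a minimizer in $B(0,R)$, and let $A=L_1R^2/\varepsilon\ge32$. Any randomized method that finds an $\varepsilon$-solution with probability $2/3$ on this class needs at least $d\min\{d,\sqrt A\}/8192$ exact comparisons.

These functions are $2L_1R$-Lipschitz on $B(0,R)$. The golden ratio method performs a line search with error $c\varepsilon/(d^2\ell h)$ in $O(\ell)$ exact comparisons. So for $D=B(0,R)$ and $MR/\varepsilon\ge16d^2$, at least $cd^2/\ell$ such line searches are necessary.

## 4 Method for finding the minimum by line searches

*Algorithm description.* The outer scheme is the method of inscribed ellipsoids [13]. We keep a polytope $P$, initially the cube $[-R,R]^d$, and add one inequality in each round.

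A round is described in affine coordinates in which the ellipsoid of largest volume in $P$ is $B(0,1)$. The objects $f,D,S$ are carried over to these coordinates. By John's theorem [14], there are unit vectors $u_j$ at which the ball touches facets of $P$, and weights $\lambda_j>0$, such that
$$\sum_j\lambda_ju_j=0,\qquad\sum_j\lambda_ju_ju_j^{T}=I,\qquad\sum_j\lambda_j=d.\tag{2}$$
There is at most one $u_j$ per facet, and $\langle u_j,x\rangle\le1$ on $P$.

We bound the derivatives of $f$ along the vectors $u_j$ by bisection against a reference direction, as is done along the coordinate axes in [8]. The bounds are one-sided, as in the cone constructions of [6, 15]. The vectors $u_j$ let us combine these bounds with nonnegative coefficients. As a result, curvature of $f$ can weaken the inequality we obtain but cannot make it false.

Put $\kappa=10^{-5}$ and $s=c_0/(d\ell h)$, where $c_0$ is a small absolute constant fixed in Lemma 3. Throughout this section we assume
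$$\delta:=\Delta/s\le\kappa\varepsilon/(8d).\tag{3}$$

To *test* a direction $p$ at a point $y\in D$, run a line search on $[y,y+2sp]\cap D$. The direction *passes* if the answer is $y+tp$ with $t\ge s$, and *fails* otherwise.

**Algorithm 1. Probe**

1. Draw independent $y\sim N(0,10^{-4}d^{-1}I)$ and $w\sim N(0,10^4I)$. Store $y$ if $y\in D$. Abort if $|y|>1/10$.
2. If $y\notin D$, take a unit vector $a$ with $\langle a,x\rangle\le b:=\langle a,y\rangle$ on $D$, and return $(a,b)$.
3. Test $w$ and $-w$ at $y$. Abort if both fail. Otherwise change the sign of $w$, if necessary, so that $-w$ has passed.
4. For each $j$:
   - test $u_j-w$, and abort if it fails;
   - starting from $[t^-,t^+]=[-1,1]$, test $u_j-tw$ at the midpoint $t$, and set $t^+=t$ after a pass and $t^-=t$ after a failure;
   - when $t^+-t^-\le\kappa/d$, put $t_j=t^+$.
5. Return $a=\sum_j\lambda_jt_ju_j$ and $b=2\sum_j\lambda_jt_j+\langle a,y\rangle$.

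**Algorithm 2. Cutting by line searches**

1. Perform $n=\lceil100d\ell\rceil$ rounds. In each round:
   - run $m=\lceil20h\rceil$ probes;
   - if some returned pair has $b\le|a|/2$, keep its vector $a$;
   - otherwise put $a=\sum_ia_i/b_i$, summing over all returned pairs;
   - replace $P$ by $P\cap\{x:\langle a,x\rangle\le|a|/2\}$.
2. Return the result of a tournament on the stored points.

First we check the standard fact that such a cut makes progress.

**Lemma 1.** *If $a\ne0$, the cut multiplies the volume of the largest inscribed ellipsoid by at most $e^{-1/100}$.*

*Proof.* Let $|a|=1$. Suppose that the new polytope contains $q+AB(0,1)$, where $A$ is positive definite and $\ln\det A\ge-0.01$.

The numbers $\tau_j=1-\langle q,u_j\rangle-|Au_j|$ are nonnegative. By (2), $\sum\lambda_j\tau_j\le d-\operatorname{tr}A$. In terms of the eigenvalues $\alpha_i$ of $A$,
$$(d-\operatorname{tr}A)+\sum_i(\alpha_i-1-\ln\alpha_i)=-\ln\det A\le0.01 .$$
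All terms are nonnegative. Thus $d-\operatorname{tr}A\le0.01$ and $\alpha_i\le3/2$. In this range $\alpha_i-1-\ln\alpha_i\ge(\alpha_i-1)^2/3$, so $\|A-I\|_F\le0.18$.

By (2), $q=\sum\lambda_j(1-|Au_j|-\tau_j)u_j$. Hence
$$|q|\le\Big(\sum\lambda_j|(A-I)u_j|^2\Big)^{1/2}+\sum\lambda_j\tau_j\le0.19 .$$
It follows that $\langle a,q\rangle+|Aa|\ge0.63$, which contradicts the cut. ∎

For the next three lemmas assume $S\subset P$. We ignore the null events that $y\in\partial D$, that $w$ is parallel to some $u_j$, or that a convex function under consideration is finite but not differentiable at $y$. For $y\in D$ write
$$g=\nabla f(y),\qquad G=|g|,\qquad V(x)=f(y+x)-f(y)-\langle g,x\rangle\in[0,\infty].$$
A test gives the following information:
$$p\text{ passes}\ \Rightarrow\ \langle g,p\rangle\le\delta,\qquad p\text{ fails}\ \Rightarrow\ \langle g,p\rangle\ge-\delta-V(2sp)/s.\tag{4}$$
Indeed, the answer $y+tp$ satisfies $t\langle g,p\rangle\le f(y+tp)-f(y)\le\Delta$, which proves the first claim. It also satisfies $f(y+2sp)\ge f(y+tp)-\Delta$, so $V(2sp)\ge-(2s-t)\langle g,p\rangle-\Delta$. For $t<s$ this proves the second.

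Now let $x\in S$, and let $y\in D$ be a point that is not good, with $|y|\le1/10$. Put $\alpha_j=\lambda_j(2-\langle u_j,x-y\rangle)\ge0$. By (2), $\sum\alpha_j=2d$ and $\sum\alpha_ju_j=y-x$. Therefore
$$\varepsilon/4\le f(y)-f(x)\le\langle g,y-x\rangle=\sum_j\alpha_j\langle g,u_j\rangle.\tag{5}$$
In particular $G\ge\varepsilon/(8d)$, and so $\delta\le\kappa G$.

**Lemma 2.** *Suppose that a probe reaches step 5 and its point $y$ is not good. Then $\gamma:=\langle g,w\rangle>0$, and*
$$\langle a,x\rangle\le b-Z\quad\text{for all }x\in S,\qquad\text{where }Z=\varepsilon/(8\gamma).$$

*Proof.* The directions $-w$ and $u_j-t_jw$ have passed. So $\gamma\ge-\delta$ and $\langle g,u_j\rangle\le t_j\gamma+\delta$. Since $\sum\alpha_jt_j=b-\langle a,x\rangle$, inequality (5) gives
$$\varepsilon/4\le\gamma\,(b-\langle a,x\rangle)+2d\delta .$$
We have $|\sum\alpha_jt_j|\le2d$. If $\gamma\le0$, the right side is therefore at most $4d\delta<\varepsilon/4$, which is impossible. Thus $\gamma>0$, and the claim follows from $2d\delta\le\varepsilon/8$. ∎

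Call the pair $(y,w)$ *regular* if $|y|\le1/10$ and, in case $y$ lies in $D$ and is not good,
$$3G\le|\langle g,w\rangle|\le300G,\qquad\max_jV(4su_j)\le\kappa sG,\qquad\sum_j\lambda_jV(4su_j)\le\kappa sG,\tag{6}$$
$$V(4stw)\le\kappa sG\,(t^2+1/d)\qquad\text{for all }|t|\le1.\tag{7}$$
Regularity does not depend on the sign of $w$ or on the oracle's answers during the round.

The near linearity of a convex function around a random point is also the basis of [7]. Here we need an estimate relative to the local gradient $G$, which can be much smaller than the Lipschitz constant.

**Lemma 3.** *If $c_0$ is small enough, $(y,w)$ is regular with probability at least $0.9$.*

*Proof.*

**1.** In the current coordinates $G\le\sqrt d\,MR$, because the inscribed ellipsoid lies in the initial cube. Let $\Lambda$ range over the $O(\ell)$ powers of two in $[\varepsilon/(4d),\,4\sqrt d\,MR]$. Define
$$f_\Lambda(x)=\min_{x'\in D}\{f(x')+\Lambda|x-x'|\}.$$
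This function is convex and $\Lambda$-Lipschitz on $\mathbb R^d$, and $f_\Lambda\le f$. It has two further properties.

(a) If $y\in D$ and $G\le\Lambda$, then $f_\Lambda(y)=f(y)$ and $\nabla f_\Lambda(y)=g$. The reason is that the tangent plane of $f$ at $y$ lies below $f_\Lambda$.

(b) If $f_\Lambda$ has a subgradient $g'$ at $x$ with $|g'|<\Lambda$, then $f_\Lambda(x)=f(x)$. Indeed, a minimizing $x'$ satisfies
$$f_\Lambda(x)\ge f_\Lambda(x')+\Lambda|x-x'|\ge f_\Lambda(x)+(\Lambda-|g'|)|x-x'|,$$
so $x'=x$.

**2.** Define $V_\Lambda$ from $f_\Lambda$ as $V$ was defined from $f$, whether or not $y\in D$. Put $\tau=4s$ and $k_0=\lceil\log_4d\rceil$. Let $\zeta$ be an independent copy of the vector $w$ drawn in step 1, and set
$$X_\Lambda=\frac1{\tau\Lambda}\Big[\sum_j\lambda_jV_\Lambda(\tau u_j)+\sum_{k=0}^{k_0}\sum_\pm4^k\,\mathbb E_\zeta V_\Lambda\big(2^{-k}\tau(\zeta\pm w)\big)\Big].$$
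Let $\sigma=1/(100\sqrt d)$, so that $y\sim N(0,\sigma^2I)$. For an independent $\xi\sim N(0,t^2I)$,
$$\mathbb EV_\Lambda(\xi)=\mathbb Ef_\Lambda(y+\xi)-\mathbb Ef_\Lambda(y)\le\Lambda\sqrt d\,\big(\sqrt{\sigma^2+t^2}-\sigma\big)\le50\Lambda dt^2 .$$
Next consider $\bar f(x)=\mathbb Ef_\Lambda(y+x)$. Gaussian integration by parts gives $\operatorname{tr}\nabla^2\bar f(0)\le\Lambda\sqrt d/\sigma$. It also bounds every third derivative of $\bar f$ along a unit vector by $2\Lambda/\sigma^2$. By Taylor's formula and (2),
$$\mathbb E\sum_j\lambda_jV_\Lambda(\tau u_j)\le C\Lambda(\tau^2d+\tau^3d^2).$$
Since $\tau d\le1$, we obtain $\mathbb E\sum_\Lambda X_\Lambda\le C\tau d\ell h=4Cc_0$. By Markov's inequality, we can choose $c_0$ so that, with probability at least $0.95$, all $X_\Lambda$ are at most $\kappa':=\kappa/64$.

**3.** Assume this event. Let $y\in D$ be a point that is not good, with $|y|\le1/10$, and take $\Lambda\in[2G,4G)$.

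Consider $x=\pm2^{-k}\tau w$. By Jensen's inequality,
$$V_\Lambda(x)\le\mathbb E_\zeta V_\Lambda(x+2^{-k}\tau\zeta)\le4^{-k}\kappa'\tau\Lambda .$$
If $g'$ is a subgradient of $V_\Lambda$ at $x$, the middle term is at least $2^{-k}\tau\,\mathbb E\langle g',\zeta\rangle_+\ge2^{-k}\tau|g'|$. Thus $|g'|\le\kappa'\Lambda$.

Next consider $0<|x|\le2\tau$. This point lies on the segment from $0$ to $\tau\,\mathbb E[\zeta\mid\langle\zeta,x\rangle>0]$. By convexity,
$$V_\Lambda(x)\le2\,\mathbb E_\zeta V_\Lambda(\tau\zeta)\le\sum_\pm\mathbb E_\zeta V_\Lambda(\tau(\zeta\pm w))\le\kappa'\tau\Lambda .$$
Hence the subgradients of $V_\Lambda$ at $\tau u_j$ also have norm at most $\kappa'\Lambda$.

We have $G+\kappa'\Lambda<\Lambda$. So (a) and (b) show that $V=V_\Lambda$ at all the points $\tau u_j$ and $\pm2^{-k}\tau w$. Since $\kappa'\tau\Lambda\le\kappa sG/4$, the last two conditions in (6) follow. For (7), take the largest $k\le k_0$ with $2^{-k}\ge|t|$. Then $4^{-k}\le\max\{4t^2,1/d\}$, and $V$ is nondecreasing along rays from $0$.

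**4.** Finally, $\Pr(|y|>1/10)\le0.01$. Given $y$, the first condition in (6) fails with probability less than $0.03$. The total failure probability is below $0.1$. ∎

**Lemma 4.** *Suppose that $(y,w)$ is regular and $y$ is not good. Then the probe does not abort. Moreover, either $b\le|a|/2$, or $\langle a,x\rangle\le-3b$ for all $x\in S$.*

*Proof.* The case $y\notin D$ is immediate, so let $y\in D$. By (4), (6) and (7), exactly one of $\pm w$ passes, and after step 3 we have $3G\le\gamma\le300G$.

Put $c_j=\langle g,u_j\rangle/\gamma$ and $e_j=V(4su_j)/(sG)$. Then $|c_j|\le1/3$, $e_j\le\kappa$ and $\sum\lambda_je_j\le\kappa$.

Suppose that $p=u_j-tw$ fails, where $|t|\le1$. By convexity, $V(2sp)\le\frac12V(4su_j)+\frac12V(-4stw)$. So (4) and (7) give
$$t-c_j\le\delta/\gamma+e_j+\kappa(t^2+1/d).\tag{8}$$
This is false for $t=1$, so step 4 does not abort.

For $t\ge c_j$ we have $t^2\le2c_j^2+3(t-c_j)$, and (8) implies
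$$t-c_j\le2\delta/\gamma+2e_j+4\kappa c_j^2+2\kappa/d .$$
The same bound is trivial for $t<c_j$. Hence it holds for the final $t^-$. Also $t_j\ge c_j-\delta/\gamma$, because $u_j-t_jw$ has passed. Using $t_j\le t^-+\kappa/d$, $\sum\lambda_jc_j^2=G^2/\gamma^2\le1/9$ and $d\delta/\gamma\le\kappa Z$, we get
$$E:=\sum_j\lambda_j|t_j-c_j|\le6\kappa(1+Z).$$

By (2), $\sum\lambda_jc_j=0$ and $\sum\lambda_jc_ju_j=g/\gamma$. Therefore
$$|a-g/\gamma|\le E,\qquad b\le2E+|a|/10 .$$
Suppose that $b>|a|/2$. Then $b\le5E/2$ and $|a|\le5E$, so
$$1/300\le G/\gamma\le6E\le36\kappa(1+Z).$$
This forces $Z\ge1$, and then $b\le30\kappa Z\le Z/4$. Lemma 2 gives $\langle a,x\rangle\le b-Z\le-3b$. ∎

We can now combine the four lemmas.

**Theorem 1.** *Under the assumptions of Section 2, let $\Delta\le c\varepsilon/(d^2\ell h)$. Then Algorithm 2 uses $O(d^2\ell^2h^2)$ line searches and returns an $\varepsilon$-solution with probability at least $0.9$. The same guarantee can be obtained with one call to the Order Oracle in place of each line search.*

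*Proof.* For small $c$, condition (3) holds. Consider a round that starts with $S\subset P$. By Lemma 3 and Hoeffding's inequality, at least half of its pairs are regular, except with probability $e^{-0.32m}$. Since $ne^{-0.32m}\le0.1$, we may assume this for all such rounds.

Suppose that no good point is ever drawn. We show by induction that every round has $a\ne0$ and preserves $S\subset P$.

If the round keeps a pair with $b\le|a|/2$, both claims follow from step 2 of the probe or from Lemma 2. Otherwise all returned pairs come from step 5 and have $b_i>0$. For $x\in S$, Lemma 2 gives $\langle a_i,x\rangle/b_i\le1$ for all of them. Lemma 4 gives $\langle a_i,x\rangle/b_i\le-3$ for at least $m/2$ of them. Thus $\langle a,x\rangle<0$ on $S$, and both claims hold again.

By Lemma 1, in the original coordinates the final polytope contains no ball of radius greater than $Re^{-\ell}<r_0$. This contradicts $S\subset P$. So a good point is stored. The tournament loses $O(\Delta h)$, which is at most $\varepsilon/2$.

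The polytope has at most $2d+n$ facets. Each probe therefore makes $O(d\ell h)$ tests, and there are $O(d\ell h)$ probes.

With the Order Oracle, let $p$ pass when $y+sp\in D$ and $\psi(y+sp,y)=-1$. Then (4) still holds, because $V(sp)\le V(2sp)$. No other property of the test was used. ∎

## 5 Limits on the admissible noise

The next construction hides the minimizer in a narrow cone, as in [10]. Outside the cone, the function is radial apart from a small tilt. A comparison detects this tilt to first order, while the gain of a line search is only of second order. This accounts for the two different exponents.

**Theorem 2.** *Let $D$ be as in Section 2, with $d\ge3$, and let $0<\Delta\le\varepsilon\le Mr/(3\sqrt d)$. Consider a randomized method that makes at most $N\ge1$ queries. There are a convex $M$-Lipschitz function and a deterministic oracle with noise level $\Delta$ for which the method finds an $\varepsilon$-solution with probability at most*
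$$(N+1)\exp\Big(-\frac{d-2}{12}\sqrt{\frac\Delta\varepsilon}\Big)\quad\text{if it uses the line search oracle,}$$
$$(N+1)\exp\Big(-\frac{d-2}{72}\cdot\frac\Delta\varepsilon\Big)\quad\text{if it uses the Order Oracle.}$$

*Proof.*

**1.** Rescale so that $r=1$. Define $\alpha>0$ by $\Delta=36\varepsilon\alpha^4$ for line searches, and by $\Delta=36\varepsilon\alpha^2$ for comparisons. Then $\alpha\le1/2$, and both bounds equal $(N+1)e^{-(d-2)\alpha^2/2}$. This is trivial unless $\alpha\ge d^{-1/2}$, which we now assume.

For a unit vector $v$, put
$$n_v(x)=\max\{\langle a,x\rangle:\ |a|\le1,\ |\langle a,v\rangle|\le\alpha\},$$
$$\varphi_1(x)=\frac{n_v(x)}{2\alpha}-\langle v,x\rangle,\qquad\varphi_2(x)=\frac{n_v(x)}\alpha-\frac32,\qquad f_v=3\varepsilon\max\{\varphi_1,\varphi_2\}.$$
The function $f_v$ is convex, with Lipschitz constant at most $3\varepsilon/\alpha\le M$. Since $n_v(v)=\alpha$, we have $f_v(v)=-3\varepsilon/2$.

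Call $x$ *ordinary* if $|\langle v,x\rangle|\le\alpha|x|$. At an ordinary point, $n_v(x)=|x|$ and $f_v(x)\ge0$. So no ordinary point is an $\varepsilon$-solution. Also,
$$\varphi_2(x)\ge\varphi_1(x)\qquad\text{if $x$ is ordinary and }|x|\ge6\alpha.\tag{9}$$

**2.** Let $I$ be a segment whose linear span consists of ordinary points. We claim that the point $p\in I$ nearest to the origin is an admissible line search answer.

Take $x\in I$ and put $t=|x-p|$. Then $|x|\ge\sqrt{|p|^2+t^2}$, so $\varphi_2(x)\ge\varphi_2(p)$. If $|p|\ge6\alpha$, it follows from (9) that $p$ is an exact minimizer on $I$. Otherwise we use $\langle v,x-p\rangle\le\alpha t$ and the Cauchy–Schwarz inequality:
$$\varphi_1(x)-\varphi_1(p)\ge\frac{\sqrt{|p|^2+t^2}-2\alpha^2t-|p|}{2\alpha}\ge\frac{|p|}{2\alpha}\big(\sqrt{1-4\alpha^4}-1\big)\ge-12\alpha^4 .$$
In both cases $f_v(p)\le\min_If_v+36\varepsilon\alpha^4$.

**3.** For two ordinary points, preferring the one nearer to the origin is an admissible comparison. Indeed, by (9), at ordinary points $f_v$ differs by at most $18\varepsilon\alpha^2$ from
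$$3\varepsilon\max\{|x|/(2\alpha),\ |x|/\alpha-3/2\},$$
which is an increasing function of $|x|$. Ties are broken by a fixed rule.

**4.** The answers in steps 2 and 3 do not depend on $v$. Let the oracle give them whenever they are admissible, and let it answer exactly otherwise.

Fix the random seed of the method and run it against these $v$-independent answers. Each of its queries, and its output, lies in a two-dimensional linear subspace. Draw $v$ uniformly from the sphere. The squared length of its projection onto a fixed plane has the $\mathrm{Beta}(1,\frac{d-2}2)$ distribution. It exceeds $\alpha^2$ with probability
$$(1-\alpha^2)^{(d-2)/2}\le e^{-(d-2)\alpha^2/2}.$$
If this happens for none of the at most $N+1$ planes, the real run coincides with the fixed run and ends at an ordinary point. Averaging over the seed and then fixing a suitable $v$ proves the theorem. ∎

*Remark.* Searches on squares instead of segments do not remove the obstruction. Step 2 applies to any compact convex set $I$. If $I$ has dimension at most $k$, a $1/2$-net of the unit sphere in its span bounds the probability in step 4 by $5^{k+1}e^{-d\alpha^2/8}$. So, in the range of Theorem 2, success with $N\ge2$ searches of dimension $k$ requires $\Delta\le C\varepsilon(k+\ln N)^2/d^2$.

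## 6 Method for finding the minimum by direct comparisons

*Algorithm description.* We keep an ellipsoid, compare two independent Gaussian points near its center, and add a small quadratic polynomial to the inequality that defines it. Adapting a Gaussian from comparisons is the principle of evolution strategies [16], and related quadratic updates from numerical values appear in [17]. Lee and Valiant [18] used derivatives of a Gaussian average of a logarithmically transformed objective to obtain cuts. We use a similar device to show that the near ties, on which the oracle may lie, supply more progress than the lies can remove.

The notation of this section is independent of Sections 4 and 5. Put
$$L=C_0\sqrt h,\quad\rho=Ld,\quad K=L^2d,\quad\mu=\frac{c_1}\ell,\quad\eta=\frac{\mu^2}{L^4K^3},\quad N=\Big\lceil\frac{8\ell}{\eta\mu}\Big\rceil .$$
The absolute constant $c_1\le1$ is fixed in Lemma 6. The absolute constant $C_0$ is then taken sufficiently large. For $z,w\in\mathbb R^d$ define
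$$p_z(w)=\Big(1+\frac{\langle z,w\rangle}L\Big)\big(|z|^2-d-\rho\langle z,w\rangle\big)-\frac{\langle z,w\rangle}L+d|w|^2 .\tag{10}$$

**Algorithm 3. One comparison per step**

1. Start with $E=B(0,R)$. Repeat steps 2–4 $N$ times.
2. Write $E=m+AB(0,1)$. Draw independent $z,z'\sim N(0,I)$, and put $y=m+Az/\rho$ and $y'=m+Az'/\rho$. Store those of $y,y'$ that lie in $D$.
3. If both points lie in $D$, put $\psi=\psi(y,y')$. Otherwise put $\psi=\operatorname{sign}(\operatorname{dist}(y,D)-\operatorname{dist}(y',D))$. If $|z|^2>K$, reset $\psi$ to $0$.
4. Replace $E$ by $\{m+Aw:q(w)\le0\}$, where $q(w)=|w|^2-1-\eta\psi\,p_z(w)+\eta\mu$.
5. Return the result of a tournament on the stored points.

**Lemma 5.** *The new set is an ellipsoid of volume at most $e^{-d\eta\mu/4}\operatorname{vol}E$. The number $\theta=-\min q$ satisfies $|\theta-1|\le3\eta K$.*

*Proof.* If $\psi=0$, then $\theta=1-\eta\mu$ and the claim is immediate. So assume $|\psi|=1$ and $|z|^2\le K$. Write $p_z(w)=w^THw+\langle b,w\rangle+a$, where
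$$H=d(I-zz^T),\qquad b=\Big(\frac{|z|^2-d-1}L-\rho\Big)z,\qquad a=|z|^2-d .$$
Then
$$\operatorname{tr}H+da=0,\qquad\|H\|_F\le2dK,\qquad|b|^2\le4dK^2,\qquad|a|\le K.$$
Put $Q=I-\eta\psi H$. Since $\|\eta H\|\le1/2$, this matrix is positive definite, and
$$\theta=1+\eta\psi a-\eta\mu+\tfrac14\eta^2b^TQ^{-1}b .$$
This gives the bound on $\theta$. The logarithm of the ratio of volumes is
$$\frac d2\ln\theta-\frac12\ln\det Q\le\frac{\eta\psi}2(da+\operatorname{tr}H)-\frac{d\eta\mu}2+3\eta^2d^2K^2\le-\frac{d\eta\mu}4 .\qquad∎$$

The volume thus decreases whatever the oracle says. It remains to show that a point of $S$ is unlikely to be lost before a good point is drawn.

Fix $u\in S$ and condition on the past before one step. Write $u=m+Aw$, and assume $|w|^2\le2$. Let $\mathcal G$ be the event that $y$ or $y'$ is good, and let
$$\mathcal R=\{|z|^2\le K,\ |\langle z,w\rangle|<L/2\}.$$
Gaussian tail bounds give $\Pr(\mathcal R^c)\le3e^{-L^2/16}$. On $\mathcal R$ we have $|p_z(w)|\le3K$. Define $\xi=\psi\,p_z(w)$ on $\mathcal R\setminus\mathcal G$, and $\xi=4K$ otherwise.

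**Lemma 6.** *If $\Delta\le\varepsilon/(400K)$, then $\mathbb E\xi\ge2\mu$.*

*Proof.*

**1.** Define
$$F(x)=\begin{cases}\ln\max\{f(x)-f(u),\ \varepsilon/4\},&x\in D,\\ \ln\big(4MR\,(1+\operatorname{dist}(x,D)/r_0)\big),&x\notin D.\end{cases}$$
Let $x_t=u+e^t(x-u)$, where $0\le t\le\ln2$. We claim that
$$F(x_t)\ge F(x)\ \text{ always},\qquad F(x_t)\ge F(x)+t\ \text{ if $x$ is not good}.\tag{11}$$

If $x,x_t\in D$, this follows from (1) and the convexity inequality $f(x_t)-f(u)\ge e^t(f(x)-f(u))$. If only $x$ lies in $D$, it follows from $F(x)\le\ln(2MR)$. If $x\notin D$, take the supporting hyperplane of $D$ at the point nearest to $x$. By (1), $u$ is at distance at least $r_0$ from this hyperplane. Hence
$$\operatorname{dist}(x_t,D)+r_0\ge e^t(\operatorname{dist}(x,D)+r_0),$$
which completes the proof of (11).

**2.** Put $\nu=1/(100K)$. Let $\mathcal T$ be the event that neither point is good and $|F(y)-F(y')|<\nu$. Let $\chi$ be the number $(F(y)-F(y'))/\nu$ truncated to $[-1,1]$.

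On $\mathcal R\setminus(\mathcal G\cup\mathcal T)$ we have $\psi=\chi$. If both points lie in $D$, this is because their values differ by at least $(e^\nu-1)\varepsilon/4>\Delta$. In the other cases it follows from the definition of $F$.

**3.** Fix $z'$ and regard $\chi$ as a function of $z$. Put $v=\rho w$, so that $z=v$ corresponds to $y=u$. Let $\phi$ be the standard Gaussian density, and set
$$\omega(z)=\max\{1+\langle z,w\rangle/L,\ 1/2\},\qquad J(t)=\mathbb E_z\big[\omega(z)\,\chi(v+e^t(z-v))\big].$$
A change of variables gives
$$J(t)=\int\chi(z)\,e^{-dt}\,(\omega\phi)\big(v+e^{-t}(z-v)\big)\,dz .$$
The function $\chi$ is bounded. The function $\omega\phi$ is Lipschitz, and it and its gradient have Gaussian decay. So we may differentiate under the integral:
$$J'(0)=\mathbb E_z[\chi\bar p],\qquad\bar p=\omega\,(\langle z,z-v\rangle-d)-\langle\nabla\omega,z-v\rangle .$$
Here $\mathbb E\bar p^{\,2}\le CK^2$. On $\mathcal R$, the expression $\bar p$ equals $p_z(w)$ from (10).

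By (11), the difference quotients at $t=0+$ in the original expression for $J$ are nonnegative. On $\mathcal T$ their lower limit is at least $\omega/\nu\ge1/(2\nu)$. Fatou's lemma and averaging over $z'$ give
$$\mathbb E[\chi\bar p]\ge50K\Pr(\mathcal T).\tag{12}$$

**4.** Next we show that near ties cannot be too rare. Let $\varsigma^2=\mathbb E|y|^2$. Since $y$ is Gaussian, $\mathbb E|y|^4\le3\varsigma^4$. The Paley–Zygmund and Markov inequalities give
$$\Pr(\varsigma/2\le|y|\le4\varsigma)\ge3/16-1/16=1/8.$$
On this event, $F(y)$ lies in a fixed interval of length $C\ell$. For $\varsigma\le4R$ this follows from the definition of $F$. For $\varsigma>4R$ it follows from $\varsigma/4\le\operatorname{dist}(y,D)\le4\varsigma$.

Cover that interval by $O(\ell/\nu)$ disjoint half-open intervals of length $\nu$. The variables $F(y)$ and $F(y')$ are independent and identically distributed. By the Cauchy–Schwarz inequality, they fall in the same small interval with probability at least $c\nu/\ell$. So there is an absolute constant $c_1\le1$, independent of $C_0$, for which
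$$K\big(\Pr(\mathcal T)+\Pr(\mathcal G)\big)\ge3c_1/\ell=3\mu.\tag{13}$$

**5.** By step 2 and the definition of $\xi$, we have pointwise
$$\xi\ge\chi\bar p-6K\,\mathbf 1_{\mathcal T}+K\,\mathbf 1_{\mathcal G}-|\bar p|\,\mathbf 1_{\mathcal R^c}.$$
The expectation of $|\bar p|\,\mathbf 1_{\mathcal R^c}$ is at most $CKe^{-L^2/32}$, which is at most $\mu$ for large $C_0$. Using (12) and (13),
$$\mathbb E\xi\ge44K\Pr(\mathcal T)+K\Pr(\mathcal G)-\mu\ge2\mu.\qquad∎$$

**Theorem 3.** *Under the assumptions of Section 2, let $\Delta\le c\varepsilon/(dh)$. Then Algorithm 3 uses $O(d^3\ell^4h^5)$ calls to the Order Oracle and returns an $\varepsilon$-solution with probability at least $0.9$.*

*Proof.* Take $c\le1/(400C_0^2)$, so that Lemma 6 applies.

**1.** Fix $u\in S$, and track $Y=|A^{-1}(u-m)|^2-1$. Initially $Y\le0$. Completing the square in $q$ shows that one step changes $Y$ to
$$Y^+=\big(Y-\eta\psi\,p_z(w)+\eta\mu\big)/\theta .$$
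Put $\beta=\mu/(100K)$. On $\mathcal R\setminus\mathcal G$, Lemma 5 gives
$$Y^+\le8\eta K\le\beta/2\ \ \text{ if }Y\le0,\qquad Y^+\le Y+X\ \ \text{ if }0<Y\le\beta,\tag{14}$$
where $X=\eta(\tfrac32\mu-\xi)$. For the second bound, the numerator of $Y^+$ has absolute value at most $2\beta$, and $|1/\theta-1|\le6\eta K$. Division by $\theta$ therefore adds at most $12\beta\eta K<\eta\mu/2$.

**2.** For the analysis, stop after the first step at which $\mathcal G$ occurs, $\mathcal R$ fails, or $Y^+>\beta$. Every step up to and including that one starts with $|w|^2\le1+\beta\le2$.

By Lemma 6, $X$ has conditional mean at most $-\eta\mu/2$. It lies in an interval of length $8\eta K$. With $\vartheta=\mu/(16\eta K^2)$, Hoeffding's lemma shows that the conditional mean of $e^{\vartheta X}$ is at most $1$.

Suppose that we stop only because $Y^+>\beta$. Apply (14) from the last time at which $Y\le0$. It shows that the sum of $X$ over some block of consecutive steps is at least $\beta/2$. For each starting step, the maximal inequality for nonnegative supermartingales bounds the probability of this by $e^{-\vartheta\beta/2}=e^{-L^4/3200}$. Therefore
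$$\Pr(\text{no good point is drawn, and finally }Y>\beta)\le N\big(3e^{-L^2/16}+e^{-L^4/3200}\big)\le\frac1{20}.\tag{15}$$
The last inequality holds for large $C_0$, since $N\le CC_0^{10}d^3\ell^4h^5$.

**3.** By Lemma 5, the final ellipsoid has volume at most $e^{-2d\ell}\operatorname{vol}B(0,R)$. Even after enlargement by a factor $\sqrt2$ about its center, it covers less than half of $S$. So in every run, at least half of the points $u\in S$ end with $Y>\beta$. Averaging (15) over $u\in S$ shows that a good point is drawn with probability at least $0.9$.

The tournament loses at most $\Delta\lceil\log_2(2N+1)\rceil\le\varepsilon/2$. In total the method makes at most $3N$ comparisons. ∎

## 7 Conclusion

For convex Lipschitz functions and $\varepsilon\le Mr/(3\sqrt d)$, polynomially many queries tolerate noise $\varepsilon/d$ in comparisons and $\varepsilon/d^2$ in line searches, and no more, up to logarithmic factors. The line search threshold is attained with $\tilde O(d^2)$ searches. This number is nearly optimal on a ball when $MR/\varepsilon\ge16d^2$.

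The lower bound for line searches applies to methods that rely only on the guaranteed function-value accuracy of each search. A method that also reads the individual comparisons inside a search is limited only by the bound for the Order Oracle. We have not closed the logarithmic gaps, and we do not claim that the $\tilde O(d^3)$ comparisons of Theorem 3 are necessary.
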